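\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title{A Critical Degree of Ambiguity for Long-Dated Homogeneous Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the perpetual two-asset stopping problem of Alvarez and Christensen, nature switches its two density generators at price ratios whose quotient is a constant. We ask what becomes of this quotient when the claim is paid at a finite maturity $T$. We consider continuous homogeneous payoffs which vanish at extreme price ratios. If the payoff is also log-concave in log prices, as their compound option is, the answer depends on a critical degree of ambiguity $\kappa^*=(\sigma_1^2+\sigma_2^2)/(\sigma_1+\sigma_2)$. The logarithm of the quotient grows linearly in $T$ below $\kappa^*$, grows like $T^{1/3}$ at $\kappa^*$, and converges above $\kappa^*$. All three constants are explicit. For any number of independent assets, and without log-concavity, we determine the logarithm of the worst case value up to $O(\log T)$. A term of order $T^{1/3}$, governed by the principal Dirichlet eigenvalue of a simplex, appears exactly when the ambiguity is critical and the drifts are balanced. The same expansion holds for optimal stopping before a deadline if the discount rate is below the worst case growth rate.
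\end{abstract}

\section{Introduction}

An ambiguity averse holder of a claim on two assets acts as if nature lowered the drift of an asset in which the claim is increasing and raised the drift of an asset in which it is decreasing. A positive homogeneous claim cannot be decreasing in both assets. Hence there are three regimes: two in which the assets are pushed in opposite directions, and a middle one in which both are pushed down. For perpetual claims and a sufficiently high discount rate, \citet{AC19a} found that the middle regime occupies an interval $[c,lc]$ of price ratios. The point $c$ depends on the payoff, but the quotient $l$ does not. We ask what takes the place of $l$ when the claim has a maturity, and in particular whether the two switching states stay together as the maturity grows.

The multiple priors model is due to \citet{GS89}, and the specification used here, $\kappa$-ignorance, to \citet{CE02}. \citet{Ri09} and \citet{CR13} developed the corresponding theory of optimal stopping. \citet{Ch13} solved perpetual problems for linear diffusions by means of a family of harmonic functions, and \citet{AC19a,AC19b} carried this method over to multidimensional problems with a symmetry. For a finite maturity, \citet{CLQX20} obtained explicit solutions in a one-factor class in which the switching set can be identified in advance. In our problem there are two moving switching states, and neither is known in advance.

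A second related literature concerns viscous conservation laws with a nonconvex flux, since with two assets the elasticity of the value solves such an equation. Convergence to systems of travelling waves was studied by \citet{We90}, \citet{HS04} and \citet{Ga09}, and our result above the critical degree is a statement of this kind. The closest precursor of the critical result is \citet{Ga12}, who bounds the distance between two successive waves. We have not had access to the full text of that note, and claim no priority for the order of growth on the line. These works treat bounded solutions in one space dimension. Here the elasticity is unbounded, the flux has kinks, and we obtain the exact constant, with a logarithmic error, in every dimension. The balance behind the exponent $1/3$ is familiar from branching Brownian motion with absorption \citep{Ke78}.

We consider $n\geq2$ independent geometric Brownian motions and continuous homogeneous payoffs which vanish at extreme price ratios. We identify a critical degree of ambiguity $\kappa^*$, depending only on the volatilities, and obtain three results. First, at fixed prices the worst case value at maturity $T$ is
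$$
\exp\big((r^*-r)T-\gamma T^{1/3}+O(\log T)\big),
$$
where $r$ is the discount rate and $r^*$ a worst case growth rate. The constant $\gamma$ is positive exactly when $\kappa=\kappa^*$ and the drifts satisfy a balance condition, which holds for identical assets. For $r<r^*$ the same formula gives the value of stopping before the deadline $T$. Second, for payoffs which are log-concave in log prices, nature at $\kappa=\kappa^*$ pushes all assets down on a simplex of log price ratios whose size is of order $T^{1/3}$. Third, for such payoffs and two assets, the distance between the switching states in log ratio is of order $T$, $T^{1/3}$ or $1$ according as $\kappa$ is below, at or above $\kappa^*$. The leading constants do not depend on the payoff, the drifts or the discount rate.

Section 2 sets up the model and removes one dimension. Section 3 contains the main results. Section 4 works out two examples, and Section 5 concludes.

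\section{Underlying Dynamics and Problem Setting}

Let $\mathbf W$ be an $n$-dimensional Brownian motion, $n\geq 2$, and fix $\kappa>0$. A density generator is a progressively measurable process $\theta$ with $|\theta_{it}|\leq\kappa$ for all $i$ and $t$. On bounded time intervals it defines, by Girsanov's theorem, an equivalent measure $\mathbb Q^\theta$ under which the prices satisfy
$$
dX_{it}=(\mu_i-\sigma_i\theta_{it})X_{it}\,dt+\sigma_iX_{it}\,dW^\theta_{it},\qquad \mathbf X_0=\mathbf x\in(0,\infty)^n .
$$
Here $\mu_i\in\mathbb R$, $\sigma_i>0$, and $\mathbf W^\theta$ is a standard $\mathbb Q^\theta$-Brownian motion. We assume the first of the following conditions throughout, and the second only where it is stated.
\begin{itemize}
\item[(F1)] The payoff $F:(0,\infty)^n\to[0,\infty)$ is continuous, positively homogeneous of degree one and not identically zero. It vanishes whenever $\max_ix_i/\min_ix_i$ is sufficiently large.
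\item[(F2)] The function $F(e^{\xi_1},\dots,e^{\xi_n})$ is log-concave in $\xi\in\mathbb R^n$.
\end{itemize}
For $r\in\mathbb R$, the values of receiving the payoff at $T$ and of choosing a stopping time before $T$ are
$$
U(T,\mathbf x)=\inf_\theta\mathbb E^{\theta}_{\mathbf x}\big[e^{-rT}F(\mathbf X_T)\big],\qquad
V(T,\mathbf x)=\sup_{\tau\leq T}\inf_\theta\mathbb E^{\theta}_{\mathbf x}\big[e^{-r\tau}F(\mathbf X_\tau)\big].
$$

Put $\zeta_i=\sigma_i^{-1}\log x_i$, $a_i=1/\sigma_i$ and $b_i=\mu_i/\sigma_i-\sigma_i/2$. Under $\mathbb Q^\theta$ the vector $\zeta$ is a Brownian motion with drift $b-\theta$. Multiplying all prices by a constant moves $\zeta$ in the direction $a$, so the price ratios are described by the hyperplane
$$
E=\{\eta\in\mathbb R^n:a\cdot\eta=0\}.
$$
Let $\Pi$ be the orthogonal projection onto $E$, and let $\nu_i$ be the projection of the $i$th unit vector. Then $\nu_i\cdot\eta=\eta_i$ for $\eta\in E$, and
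\begin{equation}\label{nu}
|\nu_i|^2=1-\frac{a_i^2}{|a|^2}>0,\qquad \nu_i\cdot\nu_j=-\frac{a_ia_j}{|a|^2}\quad(i\neq j).
\end{equation}
Up to a factor, the only linear relation among these vectors is $\sum_ia_i\nu_i=0$. Define
\begin{equation}\label{kstar}
\kappa^*=\Big(\sum_ia_i|\nu_i|^2\Big)^{-1},\qquad \delta=\frac{1-\kappa/\kappa^*}{\sum_ia_i},\qquad q_i=\kappa|\nu_i|^2+\delta .
\end{equation}
Thus $a\cdot q=1$, and $\delta$ has the sign of $\kappa^*-\kappa$. With $\mathbf 1=(1,\dots,1)$, let
$$
v=b-\kappa\mathbf 1+q,\qquad \rho=\tfrac12|q|^2+(b-\kappa\mathbf 1)\cdot q .
$$
By (F1) we can write $F(\mathbf x)=e^{q\cdot\zeta}f(\Pi\zeta)$, where $f$ is continuous with compact support in $E$.

A \emph{regime} is a set $S\subseteq\{1,\dots,n\}$. It stands for the choice $\theta_i=-\kappa$ for $i\in S$ and $\theta_i=\kappa$ otherwise, so that $S=\emptyset$ is the regime in which all assets are pushed down. For $p\in E$ and functions $u$ on $E$, set
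\begin{align*}
H_S(p)&=\tfrac12|p|^2+2\kappa\sum_{i\in S}(q_i+p_i),\qquad H(p)=\min_SH_S(p),\\
\mathcal L_Su&=\tfrac12\Delta u+2\kappa\sum_{i\in S}(q_iu+\nu_i\cdot\nabla u).
\end{align*}
Note that $\mathcal L_Se^{p\cdot\eta}=H_S(p)e^{p\cdot\eta}$. The problem
\begin{equation}\label{ueq}
u_t=\min_S\mathcal L_Su,\qquad u(0,\cdot)=f,
\end{equation}
is a heat equation with a globally Lipschitz nonlinearity in $(u,\nabla u)$. A contraction argument in Duhamel's formula and the Schauder estimates give a unique classical solution which is bounded on bounded time intervals. It is positive for $t>0$ by the strong maximum principle. We refer to \citet{Li96} for the linear parabolic estimates and maximum principles used here and below. The function $w=\log u$ satisfies
\begin{equation}\label{weq}
w_t=\tfrac12\Delta w+H(\nabla w).
\end{equation}

\begin{lemma}\label{reduction}
(A) With $\eta=\Pi(\zeta+vT)$,
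\begin{equation}\label{rep}
\log U(T,\mathbf x)=q\cdot\zeta+(\rho-r)T+w(T,\eta).
\end{equation}
A worst case measure is generated by the feedback rule which, when the remaining maturity is $T$, uses
$$
\theta^*_i(T,\eta)=\kappa\sgn\big(q_i+\nu_i\cdot\nabla w(T,\eta)\big)=\kappa\sgn U_{x_i}(T,\mathbf x).
$$
Under this measure $e^{-rt}U(T-t,\mathbf X_t)$, $0\le t\le T$, is a martingale.\\
(B) For every $p\in E$ there is a constant $C_p$ such that $w(t,\eta)\leq C_p+p\cdot\eta+H(p)t$ for all $t>0$ and $\eta\in E$.\\
(C) Under (F2), the function $w(t,\cdot)$ is concave for every $t>0$.
\end{lemma}

\begin{proof}
(A) Let $\tilde U$ be the exponential of the right side of \eqref{rep}. Since $-|k|=-k+2\min(k,0)$, equation \eqref{ueq} is equivalent to
$$
\tilde U_T=\tfrac12\Delta_\zeta\tilde U+b\cdot\nabla_\zeta\tilde U-\kappa\sum_i|\tilde U_{\zeta_i}|-r\tilde U,\qquad \tilde U(0,\cdot)=F .
$$
By It\^o's formula, $e^{-rt}\tilde U(T-t,\mathbf X_t)$ is a local submartingale on $[0,T)$ under every $\mathbb Q^\theta$, and a local martingale under the stated rule. It is continuous on $[0,T]$ and dominated by a multiple of the integrable variable $\sup_{t\leq T}e^{q\cdot\zeta_t}$. Hence $\tilde U=U$, and the martingale property follows.

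(B) Let $P^S_t$ be the semigroup of $\mathcal L_S$. Since $u_t\le\mathcal L_Su$, we have $u(t)\leq P_t^Sf$. Choose $S$ with $H_S(p)=H(p)$, and $C_p$ with $f\leq e^{C_p+p\cdot\eta}$.

(C) Each $P_h^S$ is a multiple of a Gaussian convolution, and convolutions of log-concave functions are log-concave \citep{Pr73}. Hence $N_h=\min_SP_h^S$ preserves log-concavity. It is also Lipschitz in the supremum norm with constant $e^{Ch}$. Suppose first that the initial function is smooth and bounded, with bounded derivatives. Then $u_t$ and $D^2u$ are bounded and uniformly H\"older continuous on $[0,T]\times E$, so that $\|N_hu(t)-u(t+h)\|_\infty=o(h)$ uniformly in $t$. Summing the errors gives $N_{T/k}^kf\to u(T)$. The given $f$ is the uniform limit of its Gaussian mollifications, which are of this kind and log-concave. The corresponding solutions converge uniformly by the maximum principle.
\end{proof}

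As in \citet{AC19a}, homogeneity removes one dimension, and in exchange nature controls the zero order term of $\mathcal L_S$ as well as the drift.

\section{Value and Worst Case Measure at Long Maturities}

We first determine which regimes nature would use along a ray $\eta=Ty$, $y\in E$. Let
$$
\Lambda(y)=\min_{p\in E}\{H(p)+y\cdot p\}.
$$
The function $H_S(p)+y\cdot p$ is minimized at $p_S(y)=-y-2\kappa\sum_{i\in S}\nu_i$. By \eqref{nu} and \eqref{kstar}, its minimum is $e_S(y)-\frac12|y|^2$, where
\begin{equation}\label{eS}
e_S(y)=2\kappa\sum_{i\in S}(\delta-y_i)+\frac{2\kappa^2}{|a|^2}\sum_{i,j\in S,\ i\neq j}a_ia_j .
\end{equation}
We call $S$ \emph{optimal at $y$} if it minimizes $e_S(y)$. The set of minimizers in the definition of $\Lambda(y)$ is then $\mathcal Z_y=\{p_S(y):S\text{ is optimal at }y\}$.

\begin{lemma}\label{geometry}
(A) If $S$ is optimal at $y$, the $i$th coordinate of $q+p_S(y)$ is strictly negative for $i\in S$ and strictly positive for $i\notin S$. The regime $\{1,\dots,n\}$ is never optimal.\\
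(B) The regime $\emptyset$ is optimal at $y$ if and only if $\max_iy_i\leq\delta$. In that case the other optimal regimes are the singletons $\{i\}$ with $y_i=\delta$.\\
(C) If $(\kappa,y)\neq(\kappa^*,0)$, every point of $\mathcal Z_y$ is a vertex of its convex hull. If $\kappa=\kappa^*$, then $\mathcal Z_0$ consists of the vertices $-2\kappa\nu_1,\dots,-2\kappa\nu_n$ of a simplex in $E$ together with its interior point $0$.
\end{lemma}

\begin{proof}
(A) Optimality implies $H_S=H$ at $p_S(y)$, which gives the weak inequalities. Suppose that the $i$th coordinate vanishes, and let $S'$ be obtained from $S$ by adding or removing $i$. Then $H_{S'}=H_S$ at $p_S(y)$, so this point also minimizes $H_{S'}(p)+y\cdot p$. Thus $p_{S'}(y)=p_S(y)$, contradicting $\nu_i\neq0$. The last claim follows from $a\cdot(q+p_S(y))=1$.

(B) This follows from \eqref{eS}, whose second sum is positive when $S$ has at least two elements.

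(C) If $S$ is nonempty and proper, choose $\eta\in E$ which is positive on $S$ and negative off $S$. Then $S$ is the only regime minimizing $p_S(y)\cdot\eta$. Hence only $p_\emptyset(y)$ can fail to be a vertex. Suppose that $\emptyset$ is optimal, and let $I=\{i:y_i=\delta\}$. If $I$ is proper, the vectors $\nu_i$, $i\in I$, are linearly independent, so $\mathcal Z_y$ is the vertex set of a simplex. Otherwise $a\cdot y=0$ forces $\delta=0$ and $y=0$. In that case the relation $\sum_ia_i\nu_i=0$ gives the stated description.
\end{proof}

Thus there is exactly one pair $(\kappa,y)$ at which an optimal regime is surrounded by its competitors. The next proposition shows how this affects the solution. The Gaussian factor in Step 1 of its proof is a standard device for moving boundaries (see \citealp{No81}, and \citealp{Ro15}). Step 3 adapts the technique of adding variables from the theory of viscosity solutions \citep{CIL92}.

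\begin{proposition}\label{key}
Let $\hat H$ be the minimum of finitely many functions $\frac12|p-p^j|^2+e^j$ on $E$, and assume that $\min\hat H=0$. Let $\mathcal Z$ be its zero set, $\mathcal K$ the convex hull of $\mathcal Z$, and $m(\eta)=\min_{p\in\mathcal K}p\cdot\eta$. Let $\hat w$ be a classical solution of $\hat w_t=\frac12\Delta\hat w+\hat H(\nabla\hat w)$ on $(0,\infty)\times E$ such that $\hat w-m$ is bounded above. The following hold uniformly for $t\geq2$ and $|\eta|\leq\sqrt t$.
\begin{itemize}
\item[(A)] If every point of $\mathcal Z$ is a vertex of $\mathcal K$, then $\hat w(t,\eta)=m(\eta)+O(\log t)$.
\item[(B)] Suppose that $\mathcal Z$ consists of the vertices of $\mathcal K$ and the origin, and that the origin is interior to $\mathcal K$. Let $\lambda_D$ be the principal Dirichlet eigenvalue of $-\frac12\Delta$ on $D=\{m>-1\}$, and put $A(t)=(3\lambda_Dt)^{1/3}$. Then
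$$
\hat w(t,\eta)=\min\{m(\eta),-A(t)\}+O(\log t).
$$
\end{itemize}
\end{proposition}

\begin{proof}
We omit the hats. The constants $c,C$ do not depend on $t\geq2$ or on the space variables.

\emph{Step 1: an approximate solution in case (B).} The set $D$ is a bounded open convex polytope containing $0$. Let $\phi>0$ be its principal eigenfunction, normalized by $\max\phi=1$. It is continuous on $\overline D$ and vanishes on $\partial D$. Put $B=A+1$ and
$$
G(t,\xi)=\log\phi(\xi/B)-\frac{A'}{2B}|\xi|^2-A,\qquad \xi\in BD .
$$
We have $A'=\lambda_D/A^2$ and $|\xi|\leq CB$. Direct differentiation therefore gives
\begin{align}
G_t-\tfrac12\Delta G-\tfrac12|\nabla G|^2&=\frac{\lambda_D}{B^2}-A'+\frac{A'\dim E-A''|\xi|^2}{2B}=O(1/t),\label{G1}\\
G_t+A'\Big(1+\frac{\xi\cdot\nabla G}{B}\Big)&=-\Big(\frac{A''}{2B}+\frac{A'^2}{2B^2}\Big)|\xi|^2=O(1/t).\label{G2}
\end{align}
If $\xi\in A\overline D$, the distance from $\xi/B$ to $\partial D$ is at least $c/B$. By convexity, $\xi/B$ is joined to $0$ by a Harnack chain of $O(\log t)$ balls. Hence
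\begin{equation}\label{G3}
-A-C\log t\leq G\leq -A\qquad\text{on }A\overline D .
\end{equation}

\emph{Step 2: the upper bound.} Because $w\leq m+C$, we need only show that $w\leq-A+C\log t$ on $AD$ in case (B). In that case $H(p)\leq\frac12|p|^2$, so $e^w$ is a subsolution of the heat equation. It is at most $Ce^{-A}$ on $A\,\partial D$. By \eqref{G1}, the function $Kt^Ke^G$ is a supersolution on $\{t\geq2,\ \eta\in A(t)D\}$ for large $K$. By \eqref{G3}, for large $K$ it also dominates $e^w$ on the parabolic boundary of this set. The maximum principle and \eqref{G3} give the bound.

\emph{Step 3: a comparison inequality.} Write $\mathcal K=\{p:\beta_k(p)\geq0\text{ for all }k\}$ with finitely many affine functions $\beta_k(p)=\beta_k(0)+g_k\cdot p$. We record three facts.
\begin{itemize}
\item[(i)] At each vertex of $\mathcal K$, the vectors $g_k$ of the active constraints span $E$. This holds also when $\mathcal K$ has empty interior.
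\item[(ii)] There is $C_0$ such that every $\eta'\in E$ can be written as $\sum_ks_kg_k$ with
$$
1\leq s_k\leq C_0(1+|\eta'|),\qquad -\sum_k\beta_k(0)s_k\geq m(\eta')-C_0 .
$$
Indeed, by linear programming duality, $m(\eta')$ is the maximum of $-\sum_k\beta_k(0)s_k$ over $s\geq0$ with $\sum_ks_kg_k=\eta'$. A basic optimal solution satisfies $|s|\leq C|\eta'|$. Add to it a fixed vector $s^0$ with $s^0_k\geq1$ and $\sum_ks_k^0g_k=0$. Such a vector exists because $\mathcal K$ is bounded, so that the $g_k$ span $E$ positively.
\item[(iii)] Let $\mathcal B$ be empty in case (A). In case (B), let $\mathcal B\subset\mathcal K$ be a small open ball about $0$ on which $H(p)=\frac12|p|^2$. Let $d(p)$ be the distance from $p$ to the set of vertices of $\mathcal K$. Then $H\geq c_0d^2$ outside $\mathcal B$ for some $c_0>0$. Indeed, outside $\mathcal B$ the function $H$ vanishes only at the vertices, equals $\frac12d^2$ near them, and grows quadratically.
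\end{itemize}
For constants $N$ and $K$ to be chosen, put $\vartheta_k=s_k/(N\sqrt t)$ and
$$
\Theta(t,\xi,s)=G(t,\xi)+\sum_k\big(N\log\sin\vartheta_k-\beta_k(0)s_k\big)-K\log t-w\Big(t,\xi+\sum_ks_kg_k\Big).
$$
Here $t\geq2$, $\xi\in B(t)D$ and $0<\vartheta_k<\pi$. In case (A) we omit the variable $\xi$ and set $G=0$. We claim that $\Theta$ is bounded above for suitable $N$ and $K$.

For $2\leq t\leq T$ the domain is bounded and $\Theta\to-\infty$ at its lateral boundary, so the maximum is attained. It suffices to show that it is not attained at a time $t>2$. Suppose that it is, and let $p$ be the value of $\nabla w$ at the corresponding point. The first and second order conditions in $s$ read
$$
\frac{\cot\vartheta_k}{\sqrt t}=\beta_k(p),\qquad
\Big\langle D^2w\sum_kh_kg_k,\sum_kh_kg_k\Big\rangle\geq-\frac1N\sum_kh_k^2\Big(\beta_k(p)^2+\frac1t\Big)
$$
for all real $h_k$. Let $p^\circ$ be a vertex nearest to $p$, and write $d=d(p)$. The constraints active at $p^\circ$ satisfy $|\beta_k(p)|\leq Cd$. By (i), we can expand an orthonormal basis of $E$ in their gradients. Summing over this basis gives
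\begin{equation}\label{lap}
\Delta w\geq-\frac{C_1}{N}\Big(d^2+\frac1t\Big),
\end{equation}
where $C_1$ depends only on the functions $\beta_k$. Fix $N=\max\{2C_0,C_1/c_0\}$. The time derivative of $N\log\sin\vartheta_k$ equals $-N\vartheta_k\beta_k(p)/(2\sqrt t)$. Hence $\Theta_t\geq0$ implies
\begin{equation}\label{time}
w_t\leq G_t+\frac{\pi N}{2\sqrt t}\sum_k\beta_k(p)^--\frac Kt .
\end{equation}
In case (B), the conditions in $\xi$ also give $\nabla G=p$ and $\Delta G\leq\Delta w$.

Suppose that $p\in\mathcal B$. Then the sum in \eqref{time} vanishes. On the other hand, \eqref{G1} yields
$$
w_t=\tfrac12\Delta w+\tfrac12|p|^2\geq\tfrac12\Delta G+\tfrac12|\nabla G|^2\geq G_t-C/t .
$$
This is a contradiction if $K>C$.

Suppose that $p\notin\mathcal B$. By (iii) and \eqref{lap},
$$
w_t\geq\frac{c_0}2d^2-\frac{c_0}{2t}.
$$
In case (B) we have $1+\xi\cdot p^\circ/B>0$, because $\xi/B\in D$. Thus \eqref{G2} gives $G_t\leq CA'd+C/t\leq Cd/\sqrt t+C/t$. The last bound is trivial in case (A). Moreover $\beta_k(p)^-\leq Cd$, since $\beta_k(p^\circ)\geq0$. Therefore \eqref{time} implies
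$$
w_t\leq\frac{Cd}{\sqrt t}+\frac{C-K}t\leq\frac{c_0}2d^2+\frac{C'-K}{t}.
$$
This is again a contradiction for large $K$. The choice of $K$ does not depend on $T$, and the claim is proved.

\emph{Step 4: the lower bound.} Let $|\eta|\leq\sqrt t$. In case (A) put $\eta'=\eta$. In case (B) put $\xi=\eta$ if $m(\eta)\geq-A$ and $\xi=A\eta/|m(\eta)|$ otherwise, and let $\eta'=\eta-\xi$. Then $\xi\in A\overline D$, $|\eta'|\leq\sqrt t$, and
$$
-A+m(\eta')=\min\{m(\eta),-A\}.
$$
Represent $\eta'$ as in (ii). Since $N\geq2C_0$, we have $1/(N\sqrt t)\leq\vartheta_k\leq1$, and so $\log\sin\vartheta_k\geq-C\log t$. The bound $\Theta\leq C$ now reads
$$
w(t,\eta)\geq G(t,\xi)+m(\eta')-C\log t .
$$
This proves (A) and, together with \eqref{G3}, it proves (B).
\end{proof}

To state the consequences, introduce the simplex
$$
\mathcal D=\{\eta\in E:\eta_i<1\text{ for all }i\},
$$
and let $\lambda$ be the principal Dirichlet eigenvalue of $-\frac12\Delta$ on $\mathcal D$. Both depend only on the volatilities. Put
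$$
R(T)=\Big(\frac{3\lambda T}{2\kappa^*}\Big)^{1/3},\qquad
r^*=\min_{k\in\mathbb R^n,\ a\cdot k=1}\Big\{\tfrac12|k|^2+b\cdot k-\kappa\sum_i|k_i|\Big\}.
$$
We call the drifts \emph{balanced} if $\mu_i-\frac12\sigma_i^2-\kappa^*a_i/|a|^2$ does not depend on $i$. At $\kappa=\kappa^*$ this number is $\sigma_iv_i$, so the condition then says that $\Pi v=0$.

\begin{theorem}[Value]\label{value}
Assume (F1), and let $T\to\infty$.
\begin{itemize}
\item[(A)] If $y\in E$ and $(\kappa,y)\neq(\kappa^*,0)$, then uniformly for $|\eta|\leq\sqrt T$,
$$
w(T,Ty+\eta)=\Lambda(y)T+\min_{p\in\mathcal Z_y}p\cdot\eta+O(\log T).
$$
\item[(B)] If $\kappa=\kappa^*$, then uniformly for $|\eta|\leq\sqrt T$,
$$
w(T,\eta)=-2\kappa^*\max\{R(T),\eta_1,\dots,\eta_n\}+O(\log T).
$$
\item[(C)] Locally uniformly in $\mathbf x$,
\begin{equation}\label{expansion}
\log U(T,\mathbf x)=(r^*-r)T-\gamma T^{1/3}+O(\log T).
\end{equation}
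Here $\gamma=(12\kappa^2\lambda)^{1/3}$ if $\kappa=\kappa^*$ and the drifts are balanced, and $\gamma=0$ in all other cases.
\item[(D)] If $r<r^*$, then \eqref{expansion} also holds for the stopping value $V$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $\hat w(t,\eta)=w(t,ty+\eta)-\Lambda(y)t$ solves \eqref{weq} with
$$
\hat H(p)=H(p)+y\cdot p-\Lambda(y)
$$
in place of $H$. This function has the form required in Proposition \ref{key}, and its zero set is $\mathcal Z_y$. Lemma \ref{reduction}(B), applied to each $p\in\mathcal Z_y$, shows that $\hat w-m$ is bounded above. Part (A) now follows from Lemma \ref{geometry}(C) and Proposition \ref{key}(A).

If $(\kappa,y)=(\kappa^*,0)$, then $\Lambda(0)=0$ and $m(\eta)=-2\kappa\max_i\eta_i$. Hence $D=\mathcal D/(2\kappa)$, $\lambda_D=4\kappa^2\lambda$ and $A=2\kappa R$. Proposition \ref{key}(B) gives (B).

For $p\in E$ and $k=q+p$, the expression minimized in the definition of $r^*$ equals $\rho+v\cdot p+H(p)$. Thus $r^*=\rho+\Lambda(\Pi v)$. Part (C) follows from \eqref{rep} on taking $y=\Pi v$ and $\eta=\Pi\zeta$ in (A) or (B).

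Finally, let $r<r^*$. By (C), $U(t,\cdot)\to\infty$ locally uniformly. Since $U$ is positive, continuous and homogeneous, (F1) gives $c>0$ with $U(t,\cdot)\geq cF$ for all $t\geq1$. Take the worst case measure for maturity $T+1$, and apply optional sampling to the martingale of Lemma \ref{reduction}(A). Under this measure, $\mathbb E[e^{-r\tau}F(\mathbf X_\tau)]\leq U(T+1,\mathbf x)/c$ for all $\tau\leq T$. Consequently
$$
U(T,\mathbf x)\leq V(T,\mathbf x)\leq U(T+1,\mathbf x)/c,
$$
which proves (D).
\end{proof}

Theorem \ref{value} identifies $r-r^*$ as the long run discount rate which nature selects. Since $r^*\leq\min_i(\mu_i-\kappa\sigma_i)$, part (D) concerns lower rates than those assumed by \citet{AC19a}. At these rates the deadline is what keeps the value finite.

The term $\gamma T^{1/3}$ is due to nature's ability to react to prices. To see this, note that a deterministic generator gives $\mathbf X_T$ the same law as its time average $\theta$. Let $k$ minimize $\frac12|k|^2+(b-\theta)\cdot k$ subject to $a\cdot k=1$, and call the minimum $r_\theta$. Tilting the measure by $e^{k\cdot\zeta_T}$ makes $\Pi\zeta$ driftless. The expected discounted payoff is therefore of order $e^{(r_\theta-r)T}T^{-(n-1)/2}$, uniformly in $\theta$, and $\min_\theta r_\theta=r^*$. Thus feedback gains nature at most a power of $T$, except in the critical balanced case, where the gain exceeds every power.

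We turn to the density generators.

\begin{theorem}[Worst case generators]\label{generators}
Assume (F1) and (F2).
\begin{itemize}
\item[(A)] For almost every $y\in E$, the generator $\theta^*(T,Ty)$ is constant for large $T$, and this constant is $(\kappa,\dots,\kappa)$ if and only if $\kappa<\kappa^*$ and $y\in\delta\mathcal D$.
\item[(B)] Let $\kappa=\kappa^*$. There is $C$ such that the following holds for large $T$ and $|\eta|\leq\sqrt T/2$. If
$$
\max_i\eta_i\leq R(T)-C\log T,
$$
then $\theta^*(T,\eta)=(\kappa,\dots,\kappa)$. If
$$
\eta_i\geq\max\{R(T),\max_{j\neq i}\eta_j\}+C\log T,
$$
then $\theta_i^*(T,\eta)=-\kappa$ and $\theta^*_j(T,\eta)=\kappa$ for $j\neq i$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that on a ball of radius $h$ a differentiable concave function differs by at most $\varepsilon$ from an affine function with gradient $p$. Then its gradient at the centre is within $2\varepsilon/h$ of $p$. Together with the strict signs in Lemma \ref{geometry}(A), this gives the following principle.
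\begin{itemize}
\item[($*$)] Let $S$ be optimal at $y$. For every $C'$ there is $C''$ with this property: if $w(T,\cdot)$ is within $C'\log T$ of an affine function with gradient $p_S(y)$ on a ball of radius $C''\log T$, then $\theta^*$ at the centre is the generator of regime $S$.
\end{itemize}
Outside finitely many hyperplanes in $E$, the optimal regime at $y$ is unique. By Lemma \ref{geometry}(B), it is then $\emptyset$ exactly when $\max_iy_i<\delta$. Since $\max_iy_i\geq0$ on $E$, this requires $\delta>0$. Part (A) follows from ($*$) and Theorem \ref{value}(A).

For (B), the function $-2\kappa^*\max\{R,\eta_1,\dots,\eta_n\}$ has gradient $p_\emptyset(0)=0$ where $R$ is the largest entry, and gradient $p_{\{i\}}(0)=-2\kappa^*\nu_i$ where $\eta_i$ is. Apply ($*$) and Theorem \ref{value}(B), with $C=2C''$.
\end{proof}

Informally, the size of the critical simplex is set by a balance of two rates. The price ratios escape from $R\mathcal D$ at the rate $\lambda/R^2$, while the normalized value on its boundary is about $e^{-2\kappa^*R}$. Equating the two rates of decay gives $2\kappa^*R'=\lambda/R^2$, which is the equation solved by $R(T)$.

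We can now answer the question posed in the introduction. Let $n=2$ and $\Sigma^2=\sigma_1^2+\sigma_2^2$. Then $|\nu_i|^2=\sigma_i^2/\Sigma^2$, and therefore
$$
\kappa^*=\frac{\sigma_1^2+\sigma_2^2}{\sigma_1+\sigma_2},\qquad \delta=\frac{\sigma_1\sigma_2(\kappa^*-\kappa)}{\Sigma^2}.
$$
Identify $E$ with $\mathbb R$ through the unit vector $(\sigma_1,-\sigma_2)/\Sigma$. The variable $\eta$ in \eqref{rep} is then $\Sigma^{-1}\log z$ plus a multiple of $T$, where $z=x_1/x_2$. The elasticity of the value is
\begin{equation}\label{elast}
\frac{x_1U_{x_1}}U=1-\frac{x_2U_{x_2}}U=\alpha+\frac{w_\eta}\Sigma,\qquad
\alpha=\frac{q_1}{\sigma_1}=\frac{\sigma_2}{\sigma_1+\sigma_2}+\frac{\kappa(\sigma_1-\sigma_2)}{\Sigma^2}.
\end{equation}
Under (F2), parts (B) and (C) of Lemma \ref{reduction} show that the elasticity is nonincreasing in $z$ and runs from $+\infty$ to $-\infty$. It thus belongs to $[0,1]$ exactly on an interval $[z_1(T),z_2(T)]$. Nature uses $(\kappa,-\kappa)$ below this interval and $(-\kappa,\kappa)$ above it, and $(\kappa,\kappa)$ is a worst case choice on it. The counterpart of $l$ is
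$$
l(T)=z_2(T)/z_1(T).
$$

\begin{theorem}[Two assets]\label{two}
Let $n=2$, assume (F1) and (F2), and let $T\to\infty$.
\begin{itemize}
\item[(A)] If $\kappa<\kappa^*$, then $\log l(T)=(\sigma_1+\sigma_2)(\kappa^*-\kappa)T+O(\log T)$.
\item[(B)] If $\kappa=\kappa^*$, then
$$
\log l(T)=\Big(\frac{3\pi^2(\sigma_1^2+\sigma_2^2)(\sigma_1+\sigma_2)^2}{4\sigma_1\sigma_2}\,T\Big)^{1/3}+O(\log T).
$$
\item[(C)] If $\kappa>\kappa^*$, then with $\omega=2\Sigma^{-2}\sqrt{\sigma_1\sigma_2\kappa(\kappa-\kappa^*)}$,
$$
\log l(T)\to\int_0^1\frac{d\epsilon}{(\epsilon-\alpha)^2+\omega^2}=\frac1\omega\Big(\arctan\frac\alpha\omega+\arctan\frac{1-\alpha}\omega\Big).
$$
\end{itemize}
\end{theorem}

\begin{proof}
Here $\mathcal D=(-\Sigma/\sigma_2,\Sigma/\sigma_1)$. Its length is $\ell=\Sigma(\sigma_1+\sigma_2)/(\sigma_1\sigma_2)$, and $\lambda=\pi^2/(2\ell^2)$.

(A) At an endpoint $y$ of $\delta\mathcal D$, the optimal regimes are $\emptyset$ and one singleton. By Theorem \ref{value}(A) and ($*$), the regime at distance $C\log T$ from $Ty$ is $\emptyset$ on the inner side and that singleton on the outer side. Since $w_\eta$ is monotone, the switching point is $Ty+O(\log T)$. Hence $\log l(T)=\Sigma\ell\delta T+O(\log T)$, which is the claim.

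(B) In the same way, Theorem \ref{generators}(B) gives $\log l(T)=\Sigma\ell R(T)+O(\log T)$.

(C) At $y=0$ the optimal regimes are $\{1\}$ and $\{2\}$, and $\Lambda(0)=2\kappa\delta$. For the rest of the proof, write $w$ for $w-2\kappa\delta t$ and $H$ for $H-2\kappa\delta$. Then $H\geq0$, and its zeros are $p_-=-2\kappa\sigma_1/\Sigma$ and $p_+=2\kappa\sigma_2/\Sigma$. By Lemma \ref{reduction}(B),
\begin{equation}\label{wedge}
w(t,\eta)\leq\min\{p_-\eta,p_+\eta\}+C .
\end{equation}
We will show that $\psi=w_t$ tends to zero uniformly on $\Omega_t=\{|\eta|\leq\sqrt t/2\}$.

\emph{Step 1: compactness.} By Theorem \ref{value}(A) and concavity, $w_\eta\to p_\mp$ uniformly on $\sqrt t/4\leq\pm\eta\leq3\sqrt t/4$. Thus $p_--o(1)\leq w_\eta\leq p_++o(1)$ for $|\eta|\leq3\sqrt t/4$. Integrating \eqref{weq} against a test function in $\eta$ shows that $w$ has bounded oscillation on unit squares in this region. Since $H$ is locally Lipschitz, the interior $L^p$ and Schauder estimates apply. They show that $w_t$ and $w_{\eta\eta}$ are bounded and uniformly H\"older continuous for large $t$ and $|\eta|\leq2\sqrt t/3$.

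Let $t_j\to\infty$ and $\eta_j\in\Omega_{t_j}$. A subsequence of $w(t_j+\cdot,\eta_j+\cdot)-w(t_j,\eta_j)$ then converges in $C^{1,2}_{\rm loc}(\mathbb R^2)$ to a solution $\bar w$ of \eqref{weq}. This limit is concave in $\eta$ and satisfies $p_-\leq\bar w_\eta\leq p_+$. If $|\eta_j|\geq\sqrt{t_j}/3$, then $\bar w_\eta$ is identically $p_-$ or $p_+$, and so $\bar w_t=0$. Hence $\psi\to0$ uniformly on $\sqrt t/3\leq|\eta|\leq\sqrt t/2$.

\emph{Step 2: the maximum principle for $\psi$.} Take difference quotients in time in \eqref{weq}. This shows that $\psi$ is a strong solution of $\psi_t=\frac12\psi_{\eta\eta}+g\psi_\eta$, with $g$ bounded and measurable in the region considered. The same holds for $\bar w_t$. Let $M_\pm(t)=\max_{\Omega_t}\psi^\pm$. The maximum principle and Step 1 give
$$
\sup_{t\geq s}M_\pm(t)\leq M_\pm(s)+o(1)\qquad\text{as }s\to\infty .
$$
Therefore $M_\pm(t)$ converges to a limit $M_\pm\geq0$.

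Suppose that $M_\pm>0$. Given any $t_j\to\infty$, let $\eta_j$ attain $M_\pm(t_j)$. Eventually $|\eta_j|<\sqrt{t_j}/3$. A limit $\bar w$ then satisfies $\pm\bar w_t\leq M_\pm$ on $\mathbb R^2$, with equality at the origin. The strong maximum principle gives $\bar w_t(0,\cdot)\equiv\pm M_\pm$, that is,
\begin{equation}\label{profile}
\tfrac12\bar w_{\eta\eta}(0,\eta)=\pm M_\pm-H(\bar w_\eta(0,\eta)),\qquad\eta\in\mathbb R .
\end{equation}
With the minus sign this gives $\bar w_{\eta\eta}(0,\cdot)\leq-2M_-$, contradicting the boundedness of $\bar w_\eta$. Thus $M_-=0$.

\emph{Step 3: $M_+=0$.} Suppose that $M_+>0$. The set $\mathcal R=\{p\in(p_-,p_+):H(p)=M_+\}$ is finite. For $p\in\mathcal R$, let $\eta(t,p)$ be a point at which $w_\eta(t,\cdot)=p$. By Step 1, $|\eta(t,p)|<\sqrt t/4$ for large $t$.

Take any $t_j\to\infty$ and pass to a subsequence as in Step 2. By \eqref{profile}, the limit $\bar p$ of $\bar w_\eta(0,\eta)$ as $\eta\to\infty$ belongs to $\mathcal R$. A diagonal argument gives intervals of length two on which $w_\eta(t_j,\cdot)\to\bar p$ uniformly. Since $w_\eta(t_j,\cdot)$ is monotone, the same convergence holds on one of the two unit intervals with endpoint $\eta(t_j,\bar p)$. Equicontinuity of $w_{\eta\eta}$ gives $w_{\eta\eta}(t_j,\eta(t_j,\bar p))\to0$. Hence
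$$
\psi(t_j,\eta(t_j,\bar p))\to H(\bar p)=M_+ .
$$
The original sequence was arbitrary and $M_-=0$, so
\begin{equation}\label{liminf}
\liminf_{t\to\infty}\sum_{p\in\mathcal R}\psi(t,\eta(t,p))\geq M_+ .
\end{equation}
For large $t$ the function $\Phi(t)=\sum_{p\in\mathcal R}\max_\eta\{w(t,\eta)-p\eta\}$ is locally Lipschitz. By the envelope theorem, its derivative is almost everywhere the sum in \eqref{liminf}. Thus $\Phi(t)\to\infty$, whereas $\Phi$ is bounded above by \eqref{wedge}. This contradiction proves that $M_+=0$.

\emph{Step 4: the limit.} By \eqref{elast}, the middle regime corresponds to slopes in $I=[-\alpha\Sigma,(1-\alpha)\Sigma]$. Lemma \ref{geometry}(A) gives $I\subset(p_-,p_+)$, so for large $t$ these slopes are attained only in $\Omega_t$. On $I$ we have $H(p)=\frac12p^2+2\kappa|\delta|$. Consequently, uniformly on the set where $w_\eta\in I$,
$$
-w_{\eta\eta}=2H(w_\eta)-2\psi=w_\eta^2+4\kappa|\delta|+o(1).
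$$
It follows that $\log l(T)\to\Sigma\int_I(p^2+4\kappa|\delta|)^{-1}dp$. The substitution $p=\Sigma(\epsilon-\alpha)$ completes the proof, since $4\kappa|\delta|=\Sigma^2\omega^2$.
\end{proof}

The limit in (C) is closely related to the perpetual quotient. In terms of the characteristic roots $\hat\varphi_\kappa<0$ and $\hat\psi_\kappa>1$ of \citet{AC19a}, their formula for $l$ can be written as
$$
\log l=-\int_0^1\frac{d\epsilon}{(\epsilon-\hat\psi_\kappa)(\epsilon-\hat\varphi_\kappa)} .
$$
In (C) the real roots are replaced by $\alpha\pm i\omega$, and the sign changes because the outer regimes appear in the opposite order. As $\kappa\downarrow\kappa^*$, the complex roots meet at $\sigma_2/(\sigma_1+\sigma_2)\in(0,1)$, and the limit diverges like $\pi/\omega$.

\section{Explicit Illustrations}

\subsection{Compound Option}

Consider the payoff of Section 4.1 in \citet{AC19a},
$$
F(x_1,x_2)=\min\{(x_1-K_1x_2)^+,(K_2x_2-x_1)^+\},\qquad 0<K_1<K_2 .
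$$
In log prices, each entry of the minimum is an exponential times the positive part of a concave function. Hence (F1) and (F2) hold. For identical assets with parameters $\mu$ and $\sigma$, we have $\kappa^*=\sigma$, and Theorem \ref{two} gives
$$
\log l(T)=\begin{cases}
2\sigma(\sigma-\kappa)T+O(\log T),&\kappa<\sigma,\\
(6\pi^2\sigma^2T)^{1/3}+O(\log T),&\kappa=\sigma,\\
\frac2\omega\arctan\frac1{2\omega}+o(1),&\kappa>\sigma,
\end{cases}
$$
where $\omega=\sqrt{\kappa(\kappa-\sigma)}/\sigma$. For the volatility $\sigma=0.1$ of their first figure, the transition occurs at $\kappa=0.1$. At $\kappa=0.2$ the quotient $l(T)$ tends to approximately $1.617$. The natural unit of time in these formulas is $\sigma^{-2}$, so at this volatility they describe very long maturities.

The growth rate is $r^*=\mu-\frac14\sigma^2-\kappa\max\{\kappa,\sigma\}$. The long run cost of ambiguity is thus linear in $\kappa$ below the critical degree and quadratic above it. At $\kappa=\sigma$,
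$$
\log U(T,\mathbf x)=\Big(\mu-r-\tfrac54\sigma^2\Big)T-\Big(\tfrac34\pi^2\sigma^2T\Big)^{1/3}+O(\log T).
$$
The same holds for $V$ if $r<\mu-\frac54\sigma^2$.

\subsection{A Claim on Three Assets}

For $K>1$, the payoff $F(\mathbf x)=(K\min_ix_i-\max_ix_i)^+$ pays when all prices are close together. It is the minimum of the functions $(Kx_i-x_j)^+$, and so satisfies (F1) and (F2). For $n$ identical assets, \eqref{kstar} gives $\kappa^*=\sigma/(n-1)$. The critical degree therefore falls as assets are added.

For $n=3$, the simplex $\mathcal D$ is the equilateral triangle whose vertices are the permutations of $(1,1,-2)$. Its side is $3\sqrt2$. The principal Dirichlet eigenvalue of $-\Delta$ on an equilateral triangle of side $s$ is $16\pi^2/(3s^2)$ (Lam\'e; see \citealp{Mc03}), so $\lambda=4\pi^2/27$. At $\kappa=\sigma/2$ we obtain
$$
\log U(T,\mathbf x)=\Big(\mu-r-\tfrac56\sigma^2\Big)T-\Big(\tfrac49\pi^2\sigma^2T\Big)^{1/3}+O(\log T).
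$$
By Theorem \ref{generators}(B), for large $T$ nature pushes all three assets down on the triangle
$$
\max_i\log\frac{x_i}{(x_1x_2x_3)^{1/3}}\leq\Big(\tfrac49\pi^2\sigma^2T\Big)^{1/3}-C\log T .
$$
Beyond a side of the triangle, in the range covered by that theorem, it raises the drift of the leading asset and continues to lower the other two.

\section{Conclusions}

We studied homogeneous claims which vanish at extreme price ratios. For log-concave payoffs on two assets, the switching states of the worst case measure remain a bounded log distance apart as the maturity grows if and only if $\kappa>\kappa^*$. At the critical degree they separate like $T^{1/3}$. For any number of assets with balanced drifts, the same mechanism lowers the critical value by a stretched exponential factor, and for all other parameters the correction to the exponential rate is at most polynomial.

Several questions remain open. We have not determined the coefficients of the logarithmic terms. For the stopping problem with a deadline, we obtained the value when $r<r^*$, but not the exercise boundary or the switching states. Finally, other polyhedral sets of priors can have several optimal regimes which are not vertices. We expect a coupled system of eigenvalue problems to replace the single simplex in that case.

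\end{document}
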